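\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\med}{med}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\title{Bregman superquantiles. Coherence up to the Cauchy threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The geometric and harmonic superquantiles were proposed as coherent measures of risk that can still be estimated when the mean is infinite. They are in fact not subadditive in general. We prove that they are subadditive on the linear portfolios of every symmetric random vector whose law is $(-1)$-concave in the sense of Borell. This class contains all symmetric log-concave laws and many non-elliptical laws with infinite mean. More generally, every power mean of the quantile function, of any real order and over any interval of levels above $1/2$, is subadditive there. The statement becomes false if $-1$ is replaced by any smaller number. It contains the convexity theorems of Busemann, Berck, Meyer--Reisner and Bobkov as boundary cases. On the same class, the harmonic superquantile is also robust and can be estimated at the parametric rate, uniformly over portfolios.
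\end{abstract}

\maketitle

\section{Introduction}

\subsection{Aim and scope}

Labopin-Richard, Gamboa, Garivier and Iooss \cite{LGGI} defined the Bregman superquantile by averaging the tail of a loss on a new scale. They were looking for a measure of risk that is coherent, like the classical superquantile, and that remains finite and easy to estimate under heavy tails. A concave scale gives the second property. It turns out to destroy the first, contrary to Proposition 2.1 iii) of \cite{LGGI}.

This article shows that both properties hold together on a large nonparametric class of models. Section 2 states the coherence theorem, shows that its tail condition is sharp, and compares it with earlier results. Section 3 deals with estimation. The proofs are gathered in Section 4.

\subsection{Coherent measures of risk and heavy tails}

For a real random variable $Z$ and $u\in(0,1)$, let $q_u(Z):=\inf\{x:\P(Z\le x)\ge u\}$. We use the axioms of \cite{Rock}, as in \cite{LGGI} (see also \cite{ADEH}), but we keep track of the space on which they hold.

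\begin{definition}\label{def:coh}
Let $\mathcal L$ be a vector space of random variables containing the constants. A map $\mathcal R:\mathcal L\to\R$ is coherent on $\mathcal L$ if, for elements of $\mathcal L$:
\begin{itemize}
\item[i)] $\mathcal R(c)=c$ for every constant $c$;
\item[ii)] $\mathcal R(\lambda Z)=\lambda\mathcal R(Z)$ for $\lambda>0$;
\item[iii)] $\mathcal R(Z+Z')\le\mathcal R(Z)+\mathcal R(Z')$;
\item[iv)] $Z\le Z'$ a.s.\ implies $\mathcal R(Z)\le\mathcal R(Z')$;
\item[v)] $\mathcal R(Z_n)\le0$ and $\|Z_n-Z\|_2\to0$ imply $\mathcal R(Z)\le0$.
\end{itemize}
\end{definition}

Some restriction on $\mathcal L$ is unavoidable. Delbaen \cite{Del} showed that there is no finite coherent measure of risk on a solid, rearrangement invariant space containing a non-integrable variable. We work on the space of portfolios built on a vector $X\in\R^d$ of risk factors,
$$\mathcal L(X):=\{c+\langle\theta,X\rangle:\ c\in\R,\ \theta\in\R^d\}.$$
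If $X$ is elliptical, all portfolios have the same law up to location and scale, and coherence is easy to obtain \cite{EMS}. Our concern is with models where the shape of the law depends on $\theta$.

\subsection{Convex measures}

Let $\kappa<0$. A random vector with law $\mu$ is \emph{$\kappa$-concave} if
$$\mu\big((1-t)A+tB\big)\ge\big((1-t)\mu(A)^\kappa+t\mu(B)^\kappa\big)^{1/\kappa}$$
for all $t\in(0,1)$ and all compact sets $A,B$ of positive measure. This property is preserved by linear maps, it weakens as $\kappa$ decreases, and it holds for every log-concave law. We will use Borell's characterization \cite{Bor}: for $r>0$, a law on $\R^d$ which is not carried by a hyperplane is $(-1/r)$-concave if and only if it has a density
\begin{equation}\label{eq:borell}
V^{-(d+r)},\qquad V:\R^d\to(0,+\infty]\ \text{convex}.
\end{equation}
The value $\kappa=-1$ is that of the multivariate Cauchy law. We call $X$ \emph{symmetric} if $-X$ has the same law as $X$.

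\section{Bregman superquantiles}

\subsection{The homogeneous family}

For a strictly convex function $\gamma$ and a continuous random variable $Z$, the Bregman superquantile of \cite{LGGI} is
$$\gamma'^{-1}\Big(\E\big[\gamma'(Z)\mid Z\ge q_\alpha(Z)\big]\Big).$$
By \cite[Proposition 2.1 ii)]{LGGI}, it is positively homogeneous exactly when $\gamma''(x)$ is proportional to $x^{p-1}$ on $(0,\infty)$ for some real $p$. We study this whole family, and we also allow the top of the tail to be trimmed.

\begin{definition}
Let $0<\alpha<\beta\le1$ and assume that $q_u(Z)\ge0$ for $u>\alpha$. We set
$$Q_{p,\alpha,\beta}(Z):=\left(\frac1{\beta-\alpha}\int_\alpha^\beta q_u(Z)^p\,du\right)^{1/p}\ \ (p\ne0),\qquad
Q_{0,\alpha,\beta}(Z):=\exp\left(\frac1{\beta-\alpha}\int_\alpha^\beta\ln q_u(Z)\,du\right),$$
with the usual conventions for the values $0$ and $\infty$. We write $Q_{p,\alpha}:=Q_{p,\alpha,1}$.
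\end{definition}

Thus $Q_{1,\alpha}$, $Q_{0,\alpha}$ and $Q_{-1,\alpha}$ are the classical, geometric and harmonic superquantiles. Only the orders $p<1$ can give a finite value when the upper tail is not integrable. For these orders a power mean is a \emph{concave} function of its arguments, which has the following consequence.

\begin{proposition}\label{prop:fail}
Let $p<1$ and $\alpha\in(0,1)$. If $U$ is uniform on $[0,1]$, $Z=1+U$ and $Z'=2+U$, then
$$Q_{p,\alpha}(Z+Z')>Q_{p,\alpha}(Z)+Q_{p,\alpha}(Z').$$
\end{proposition}

\begin{remark}
This elementary observation contradicts Proposition 2.1 iii) of \cite{LGGI} (take $\gamma(x)=x^{3/2}$) and Examples 2 and 3 that follow it. The argument given there proves that $\gamma'\circ Q$ is subadditive, which is weaker. The same functional has since been studied under the names tail quasi-linear mean \cite{BS} and generalized expected shortfall \cite{GES}. In \cite{GES} it is shown to define a norm for convex scales, and it is noted that this may fail for concave ones.
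\end{remark}

\subsection{Coherence on symmetric convex measures}

Our main result says that the convexity of the model compensates for the concavity of the scale, at every order and every level.

\begin{theorem}\label{thm:main}
Let $X$ be a symmetric $(-1)$-concave random vector in $\R^d$. Let $p\in\R$ and $\frac12\le\alpha<\beta\le1$. Then, for all $\theta,\theta'\in\R^d$,
$$Q_{p,\alpha,\beta}\big(\langle\theta+\theta',X\rangle\big)\le Q_{p,\alpha,\beta}\big(\langle\theta,X\rangle\big)+Q_{p,\alpha,\beta}\big(\langle\theta',X\rangle\big).$$
These quantities are finite if $p<1$. If moreover $\alpha>\frac12$ and $X$ has a density, then $\theta\mapsto Q_{p,\alpha,\beta}(\langle\theta,X\rangle)$ is a norm.
\end{theorem}

Axioms i) and iii) imply $\mathcal R(Z+c)=\mathcal R(Z)+c$. So there is only one possible coherent extension from centered portfolios to $\mathcal L(X)$. We denote the median by $\med$.

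\begin{corollary}\label{cor:coh}
Assume that $X-m$ is symmetric and $(-1)$-concave for some $m\in\R^d$. For $p<1$ and $\frac12\le\alpha<\beta\le1$, the map
$$\mathcal R(Z):=\med Z+Q_{p,\alpha,\beta}(Z-\med Z)$$
is finite and coherent on $\mathcal L(X)$.
\end{corollary}

The next result shows that the Cauchy exponent is the exact limit.

\begin{theorem}\label{thm:sharp}
Fix $\alpha\in(\frac12,1)$. For every $p<1$, there exist $\kappa<-1$ and a symmetric $\kappa$-concave vector $X\in\R^2$ such that $\theta\mapsto Q_{p,\alpha}(\langle\theta,X\rangle)$ is not subadditive. If $0<p<1$, one can take $\kappa=-1/p$ and $X$ bounded.

Consequently, all homogeneous Bregman superquantiles of level $\alpha$ are subadditive on the linear portfolios of all symmetric $\kappa$-concave vectors if, and only if, $\kappa\ge-1$.
\end{theorem}

\subsubsection{Examples and counter-examples}

\begin{itemize}
\item \textbf{Example 1.} Theorem \ref{thm:main} covers every symmetric log-concave vector. This includes linear models with independent Gaussian, Laplace, logistic or uniform factors.
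\item \textbf{Example 2.} It covers the Student laws with $r\ge1$ degrees of freedom, and the densities proportional to $(1+\|x\|)^{-d-r}$ for $r\ge1$ and an arbitrary norm. For $r=1$, no nonconstant portfolio is integrable. The classical superquantile is then infinite, while the geometric and harmonic ones are finite and coherent. The hypothesis is also preserved by conditioning on a symmetric convex set.
\item \textbf{Counter-example 3.} Neither hypothesis can be dropped. The vector $(Z,Z')$ of Proposition \ref{prop:fail} is log-concave. The same proof applies, for $\alpha>\frac12$, to the symmetric vector $(U,U^3)$ with $U$ uniform on $[-1,1]$.
\item \textbf{Counter-example 4.} The hypothesis must be made on the joint law. Section \ref{sec:sharp} gives two independent symmetric $(-1)$-concave variables for which subadditivity fails at every order $p<1$.
\end{itemize}

\subsection{Remarks on earlier convexity theorems}

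The norms of Theorem \ref{thm:main} are the support functions of a three-parameter family of convex bodies. Several classical bodies lie on the boundary of this family.

\begin{itemize}
\item[1)] As $\beta\downarrow\alpha$ we obtain the subadditivity of the quantile, that is, the convexity theorem for floating bodies. It is due to Meyer and Reisner \cite{MR}, and independently to Ball, for symmetric convex bodies. Bobkov \cite{Bob} extended it to $\kappa\ge-1$ (see also \cite[Remark 3.6]{CFPP}).
\item[2)] For $(\alpha,\beta)=(\frac12,1)$ and $p>-1$, we obtain that $(\E|\langle\theta,X\rangle|^p)^{1/p}$ is convex in $\theta$. For convex bodies this is Berck's theorem on $L_p$-intersection bodies \cite{Ber}. It passes to log-concave laws through Ball's construction \cite{Ball}, as recalled in \cite{Lan}.
\item[3)] As $\alpha$ and $\beta$ both tend to $\frac12$, we obtain after rescaling that the reciprocal of the density of $\langle\theta,X\rangle$ at $0$ is a norm. This is Busemann's theorem \cite{Bus}, which is known for all symmetric convex measures \cite{CFPP}.
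\item[4)] For $p=\beta=1$ the bodies are the Ulam floating bodies \cite{HSW,MT}, whose convexity needs no hypothesis.
\end{itemize}

The orders $p\ge1$ follow from 1) and Minkowski's inequality. To our knowledge, the orders $p<1$ are new outside the boundary cases above, even for the uniform law on a convex body. They do not follow from 1), since a power mean of norms is not a norm in general. Nor do they follow from 2), since the region $\{|\langle\theta,x\rangle|\ge q_\alpha\}$ is not convex and moves with $\theta$.

Like Berck, we reduce convexity to an inequality between second moments of parallel sections. As in the classical proofs of Busemann's theorem, we then join two half-sections by a moving line. The new ingredient is the rule that drives this line. Instead of matching a fixed moment, it depends on the current asymmetry of the two half-sections, and the place where the section is cut in two is found as a fixed point.

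\section{Estimation of the Bregman superquantile}

Subadditivity and robustness conflict on general spaces of random variables \cite{CDS}. On our models they coexist when $p<0$, without any trimming of the tail. The argument is standard once the tails are controlled. For two laws on $\R^d$, let
$$d_H(\mu,\mu'):=\sup\{|\mu(H)-\mu'(H)|:\ H\text{ a closed half-space}\}.$$
We write $Q^\mu(\theta):=Q_{p,\alpha}(\langle\theta,X\rangle)$ when $X$ has law $\mu$. If $\mu_n$ is the empirical law of a sample and $n\alpha$ is an integer, $Q^{\mu_n}(\theta)$ is the Monte Carlo estimator of \cite{LGGI}.

\begin{proposition}\label{prop:stat}
Let $p<0$ and $\alpha\in(\frac12,1)$. There are constants $C,\varepsilon_0>0$, depending only on $p$ and $\alpha$, with the following property. If $\mu$ is a symmetric $(-1)$-concave law with a density on $\R^d$, and $\mu'$ is any law with $d_H(\mu,\mu')\le\varepsilon\le\varepsilon_0$, then
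\begin{equation}\label{eq:stat}
\sup_{\theta\ne0}\left|\frac{Q^{\mu'}(\theta)}{Q^\mu(\theta)}-1\right|\le C\varepsilon .
\end{equation}
In particular, let $\mu'$ be the empirical law of an i.i.d.\ sample of size $n$ from $\mu$ in which at most $\delta n$ points have been modified arbitrarily. Then \eqref{eq:stat} holds with probability at least $1-e^{-t}$ for $\varepsilon=\delta+C_0\sqrt{(d+t)/n}$, provided that $\varepsilon\le\varepsilon_0$. Here $C_0$ is a universal constant.
\end{proposition}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:fail}}

We have $q_u(Z)=1+u$, $q_u(Z')=2+u$ and $q_u(Z+Z')=q_u(Z)+q_u(Z')$. For $p<1$ (including $p=0$), Minkowski's inequality for positive functions is reversed, and it is strict unless the functions are proportional \cite{HLP}. \qed

\subsection{Mathematical tools}

\subsubsection{Growth of the quantiles}

\begin{lemma}\label{lem:tail}
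Let $Z$ be real, symmetric, $(-1)$-concave and not a.s.\ zero. Then $u\mapsto q_u(Z)$ is positive and continuous on $(\frac12,1)$. With $\psi(u):=(2u-1)/(1-u)$, the ratio $q_u(Z)/\psi(u)$ is nonincreasing there.
\end{lemma}

\begin{proof}
By \eqref{eq:borell}, $Z$ has a density which is positive on a symmetric interval and zero outside. This gives the first claim. Applying the definition to half-lines shows that $x\mapsto1/\P(Z\ge x)$ is convex. It equals $2$ at $0$, so $(1/\P(Z\ge x)-2)/x$ is nondecreasing for $x>0$. Take $x=q_u(Z)$.
\end{proof}

\subsubsection{Technical lemma}

In this subsection and the next one, $s>0$ is fixed with $s\ne1$, and $\Pi$ is a Pareto variable with $\P(\Pi>x)=x^{-s}$ for $x\ge1$. We define $\eta\in(0,1)$ by
$$\eta:=\frac{1-s}4\quad\text{if }s<1,\qquad\eta:=1-\frac1s\quad\text{if }s>1 .$$
For $x\ge0$ and $\lambda\in[1,2]$, let
$$k(x):=\max\Big(1,\frac2{1+x^2}\Big),\qquad K(\lambda,x):=\frac{(1+\lambda x)^2}{(1+x)^2}+\frac{(1-\lambda x)_+^2}{(1-x)^2}.$$
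Here and below, a fraction whose numerator vanishes is read as $0$. Note that $K\le5$. If $\lambda x<1$, completing the square in $\lambda$ gives
\begin{equation}\label{eq:square}
K(\lambda,x)=k(x)+\frac{2x^2(1+x^2)}{(1-x^2)^2}\big(\lambda-k(x)\big)^2 .
\end{equation}

\begin{lemma}\label{lem:tech}
Let $b>0$ and $0<a<\min(b,1)$. Set $\lambda:=\eta k(a)+(1-\eta)k(b)$ and $\xi:=\min(a\Pi,b)$. Then
$$\E K(\lambda,\xi)\le\frac2{1+a^2}.$$
\end{lemma}

\begin{proof}
\textbf{Step 1: differentiation in $a$.} Fix $b$ and regard $\lambda$ as a function of $a$. Let
$$\Delta(a):=a^{-s}\big(k(a)-\E K(\lambda,\xi)\big)=a^{-s}k(a)-s\int_a^bx^{-s-1}K(\lambda,x)\,dx-b^{-s}K(\lambda,b).$$
As $a\uparrow\min(b,1)$, we have $\lambda\to k(b)$ and $\Delta(a)\to0$. Indeed, $K$ is bounded, $K(k(b),b)=k(b)$, and $K(1,x)=1$ for $x\ge1$. So it is enough to prove that $\Delta'\le0$. Put
$$D:=k(a)-k(b),\qquad 0<D\le\frac{1-a^2}{1+a^2}.$$
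We have $1<\lambda\le k(a)<1/a$. Since $\lambda>1$, we may differentiate under the integral, and
$$a^s\Delta'(a)=k'(a)+\frac sa\big(K(\lambda,a)-k(a)\big)-\eta k'(a)\,\E\,\partial_\lambda K(\lambda,\xi).$$
Here $k'(a)=-4a/(1+a^2)^2$ and $k(a)-\lambda=(1-\eta)D$. By \eqref{eq:square}, the middle term is at most $2sa(1-\eta)^2/(1+a^2)\le s(1-\eta)^2|k'(a)|$. Moreover $\partial_\lambda K=2(A-B)$, where
$$A(x):=\frac{x(1+\lambda x)}{(1+x)^2}=\frac x{1+x}+(\lambda-1)\Big(\frac x{1+x}\Big)^2,\qquad B(x):=\frac{x(1-\lambda x)_+}{(1-x)^2}.$$
Hence it suffices to show that
\begin{equation}\label{eq:suff}
s(1-\eta)^2+2\eta\,\E\big[A(\xi)-B(\xi)\big]\le1 .
\end{equation}
If $s<1$, this follows from $A\le2$, $B\ge0$ and $s+4\eta=1$. From now on $s>1$. Then $s(1-\eta)^2=1-\eta$, and \eqref{eq:suff} reads $\E A(\xi)-\frac12\le\E B(\xi)$.

\textbf{Step 2: splitting at $1/\lambda$.} The function $A$ is increasing and $A(1/\lambda)=2\lambda/(1+\lambda)^2\le\frac12$. So we are done if $b\le1/\lambda$. Otherwise, let
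$$P_0:=\P(\xi>1/\lambda)=(a\lambda)^s,\qquad\omega:=\frac{1-\lambda a}{1-a}=\frac{1-a}{1+a^2}+\frac{aD}{s(1-a)} .$$
We have
$$\E B(\xi)=s\int_a^{1/\lambda}\Big(\frac ax\Big)^s\frac{1-\lambda x}{(1-x)^2}\,dx\ge\frac{sP_0}{(1-a)^2}\int_a^{1/\lambda}(1-\lambda x)\,dx=P_0\,\frac{s\omega^2}{2\lambda}.$$
It therefore remains to prove that
\begin{equation}\label{eq:cond}
\E\big[A(\xi)\mid\xi>1/\lambda\big]-\frac12\le\frac{s\omega^2}{2\lambda}.
\end{equation}

\textbf{Step 3: the case $b\le1$.} On one hand,
$$A(\xi)\le A(b)=\frac b{1+b^2}+\big(\lambda-k(b)\big)\frac{b^2}{(1+b)^2}\le\frac12+\frac D4 .$$
On the other hand, expanding $\omega^2$ and using $s>1$ and $\lambda\le k(a)$,
$$\frac{s\omega^2}{2\lambda}\ge\frac14\left(\frac{(1-a)^2}{1+a^2}+2aD\right)\ge\frac D4\left(\frac{1-a}{1+a}+2a\right)\ge\frac D4 .$$
This gives \eqref{eq:cond}.

\textbf{Step 4: the case $b>1$.} Now $D=(1-a^2)/(1+a^2)$, so that $s\omega=1+(s-1)\frac{1-a}{1+a^2}$. Thus
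$$\lambda=1+\eta D\le1+2(s-1)\frac{1-a}{1+a^2}\le(s\omega)^2,$$
and the right side of \eqref{eq:cond} is at least $1/(2s)$. Given $\xi>1/\lambda$, the variable $\xi$ has the law of $\min(\Pi/\lambda,b)$. Since $A$ is increasing and $\E\ln\Pi=1/s$, it is enough to check that, for $0<v\le1$,
\begin{equation}\label{eq:log}
A\Big(\frac1{\lambda v}\Big)=\frac{\lambda(1+v)}{(1+\lambda v)^2}\le\frac12+\frac12\ln\frac1v .
\end{equation}
If $v\ge\frac12$, the left side is at most $\frac{1+v}{4v}\le\frac12+\frac{1-v}2$, and \eqref{eq:log} follows. If $v\le\frac12$, the left side increases with $\lambda\in[1,2]$, so it is at most
$$\frac{2+2v}{(1+2v)^2}\le\frac{2+2v-v^2}{1+4v+v^2}=\frac12+\frac12\cdot\frac{3(1-v^2)}{1+4v+v^2}.$$
(After clearing denominators, this inequality is $v^2(5+2v-4v^2)\ge0$.) Finally, the function $\ln\frac1v-\frac{3(1-v^2)}{1+4v+v^2}$ is nonnegative on $(0,1]$, because it vanishes at $1$ and its derivative is $-\frac{(1-v)^4}{v(1+4v+v^2)^2}$.
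\end{proof}

\subsection{An inequality between parallel sections}

We call $f:\R^2\to(0,\infty)$ \emph{regular} if $f$ is a Schwartz function and $f=V^{-3}$ with $V$ even and convex. For such a function, let
$$M_c(x):=\int_\R(y-cx)^2f(x,y)\,dy .$$
This is the second moment of the section at $x$ about the line $y=cx$. The following inequality is the core of the proof. The difficulty is that, on its left side, one slope $c$ has to serve for all sections.

\begin{proposition}\label{prop:section}
Let $f$ be regular, $0<a<b<\infty$ and $\xi:=\min(a\Pi,b)$. Then
$$\min_{c\in\R}\E M_c(\xi)\le\min_{c\in\R}M_c(a).$$
\end{proposition}

\begin{proof}
Rescaling $x$, we assume that $a=1<b$. Let $M^L_c(x)$ be the same integral as $M_c(x)$, restricted to $|y|\le L$. Both $\E M^L_c(\xi)$ and $M_c^L(1)$ are quadratic polynomials in $c$. As $L\to\infty$ their coefficients converge, and the leading ones have positive limits. So their minima converge, and it suffices to prove the inequality for $M^L$.

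\textbf{Step 1: the rule.} For $\nu\in[-1,1]$, let
$$T(\nu):=\nu\big[\eta k(|\nu|)+(1-\eta)k(b|\nu|)\big].$$
The derivative of $x\mapsto xk(x)$ is $2(1-x^2)/(1+x^2)^2$ on $(0,1)$ and $1$ on $(1,\infty)$. Hence $T'$ is bounded below by a positive constant: use the first term of $T$ on $(0,1/b)$ and the second on $(1/b,1)$. Since $T$ is odd and continuous and $T(1)=1$, it is a bijection of $[-1,1]$ with a Lipschitz inverse. We extend $T^{-1}$ by $1$ on $[1,\infty)$ and by $-1$ on $(-\infty,-1]$.

\textbf{Step 2: choice of the slope.} For $c\in[-L,L]$, consider the system
$$\dot z_+=-\frac{(1-\nu)^2}{f(1,z_+)},\qquad\dot z_-=\frac{(1+\nu)^2}{f(1,z_-)},\qquad z_\pm(0)=\pm L,$$
where
$$\tau:=\frac{z_++z_--2c}{z_+-z_-},\qquad\nu:=T^{-1}(\tau).$$
The vector field is locally Lipschitz in $(z_+,z_-,c)$ on $\{z_+>z_-\}$. The function $z_+$ is nonincreasing, $z_-$ is nondecreasing, and $\dot z_+-\dot z_-\le-2/\sup f$. So the maximal solution is $C^1$ on a bounded interval $[0,t_c)$, at the end of which $z_+$ and $z_-$ tend to a common limit $\zeta(c)\in[-L,L]$.

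For every $t<t_c$ we have $z_-(t)\le\zeta(c)\le z_+(t)$. This interval is arbitrarily short for $t$ close to $t_c$. For fixed $t$, it is defined for nearby values of $c$ and depends continuously on them. Thus $\zeta$ is a continuous map of $[-L,L]$ into itself. We fix $c$ such that $\zeta(c)=c$.

Then $|\tau|<1$, and so $|\nu|<1$, on $[0,t_c)$. Indeed, $z_-\le c\le z_+$ gives $|\tau|\le1$. If $\tau=1$ at some time, then $z_-=c$ and $\dot z_->0$ at that time, which forces $\zeta(c)>c$. The case $\tau=-1$ is symmetric.

\textbf{Step 3: the moving line.} Let $\tilde V(x,y):=V(x,y+cx)$, which is even and convex, and $\tilde f:=\tilde V^{-3}$. Put
$$y_+:=z_+-c,\qquad y_-:=c-z_-,\qquad h:=\frac{y_++y_-}2,\qquad\ell_t(x):=h(1+\tau x).$$
The affine function $\ell_t$ takes the values $y_\pm$ at $\pm1$. It moves from $\ell_0(x)=L-cx$ to the zero function. Its speed $\sigma_t(x):=-\partial_t\ell_t(x)$ is affine in $x$ and bounded in $t$. Since $\tilde f(-1,y_-)=\tilde f(1,-y_-)$, the system can be written
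\begin{equation}\label{eq:mass}
\tilde f(\pm1,y_\pm)\,\sigma_t(\pm1)=(1\mp\nu)^2 .
\end{equation}

Fix $t$. The interval $\{\sigma_t>0\}$ contains $[-1,1]$. On this interval, the function
$$w(x):=\tilde V(x,\ell_t(x))^{3/2}\,\sigma_t(x)^{-1/2}$$
is convex, because $(v,\sigma)\mapsto v^{3/2}\sigma^{-1/2}$ is convex on $(0,\infty)^2$ and increasing in $v$. By \eqref{eq:mass}, $w(\pm1)=1/(1\mp\nu)$. Outside $(-1,1)$, the function $w$ lies above the extension of this chord, that is, $w(x)\ge(1+\nu x)/(1-\nu^2)$. Since $\nu$ lies between $0$ and $\tau$, we have $1+\nu x>0$ whenever $\ell_t(x)>0$. Therefore, for $|x|\ge1$,
\begin{equation}\label{eq:needle}
\ell_t(x)_+^2\,\tilde f(x,\ell_t(x))\,\sigma_t(x)\le h^2(1-\nu^2)^2\,\frac{(1+\tau x)_+^2}{(1+\nu x)^2}.
\end{equation}
This also holds, trivially, when $\sigma_t(x)\le0$ or $\ell_t(x)\le0$.

\textbf{Step 4: upper bound for the outer sections.} Let $N(x):=\int_0^{\ell_0(x)}\max(y,0)^2\tilde f(x,y)\,dy$. By evenness,
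$$M_c^L(x)=\int_{-\ell_0(-x)}^{\ell_0(x)}y^2\tilde f(x,y)\,dy\le N(x)+N(-x).$$
By the chain rule, $N(x)$ is the integral over $[0,t_c)$ of the left side of \eqref{eq:needle}. This does not require $t\mapsto\ell_t(x)$ to be monotone. Hence, for $x\ge1$,
$$M^L_c(x)\le\int_0^{t_c}h^2(1-\nu^2)^2\,G_t(x)\,dt,\qquad G_t(x):=\frac{(1+\tau x)_+^2}{(1+\nu x)^2}+\frac{(1-\tau x)_+^2}{(1-\nu x)^2}.$$
If $\nu=0$, then $G_t=2$. Otherwise $G_t(x)=K(\tau/\nu,|\nu|x)$, with $\tau/\nu=\eta k(|\nu|)+(1-\eta)k(b|\nu|)$. Lemma \ref{lem:tech}, applied with $(|\nu|,b|\nu|)$ in place of $(a,b)$, gives $\E G_t(\xi)\le2/(1+\nu^2)$. Thus
\begin{equation}\label{eq:upper}
\E M_c^L(\xi)\le\int_0^{t_c}\frac{2h^2(1-\nu^2)^2}{1+\nu^2}\,dt .
\end{equation}

\textbf{Step 5: lower bound for the inner section.} The points $z_+$ and $z_-$ sweep $[-L,L]$ exactly once. So, for every $c'\in\R$,
$$M^L_{c'}(1)=\int_0^{t_c}\Big[(1-\nu)^2(z_+-c')^2+(1+\nu)^2(z_--c')^2\Big]dt .$$
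For $m_1,m_2>0$ we have $m_1u^2+m_2v^2\ge\frac{m_1m_2}{m_1+m_2}(u-v)^2$. As $z_+-z_-=2h$, the integrand is at least $2h^2(1-\nu^2)^2/(1+\nu^2)$. With \eqref{eq:upper}, we get $\E M^L_c(\xi)\le M^L_{c'}(1)$ for every $c'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: subadditivity}

\begin{proof}
Let $Z=\langle\theta,X\rangle$ and $Z'=\langle\theta',X\rangle$. The vector $(Z,Z')$ is symmetric and $(-1)$-concave. By Lemma \ref{lem:tail}, $q_u(Z)=O(1/(1-u))$ as $u\to1$. So $Q_{p,\alpha,\beta}(Z)$ is finite for $p<1$, and it is positive if $\alpha>\frac12$ and $Z$ is not a.s.\ zero. By symmetry, $Q_{p,\alpha,\beta}(\lambda Z)=|\lambda|Q_{p,\alpha,\beta}(Z)$. Only subadditivity remains, and it is clear if $Z$ and $Z'$ are linearly dependent. Otherwise, by \eqref{eq:borell}, $(Z,Z')$ has a density $V^{-3}$ with $V$ even and convex.

In Steps 1 and 2 we assume that $\frac12<\alpha<\beta<1$, $p<1$ and $p\ne0$. We set $s:=1-p$.

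\textbf{Step 1: regular densities.} Suppose that the density of $(Z,Z')$ is regular. By homogeneity, it is enough to prove that $Q_{p,\alpha,\beta}$ is convex along the segment from $Z$ to $Z'$. Regularity is preserved by invertible linear maps. So it suffices to show that $R''(0)\ge0$, where
$$R(t):=Q_{p,\alpha,\beta}(Y_1+tY_2)$$
and $(Y_1,Y_2)$ has an arbitrary regular density $f$. Define
$$g(x):=\int f(x,y)\,dy,\qquad m(x):=\frac1{g(x)}\int yf(x,y)\,dy,\qquad W:=M_0-gm^2 .$$
Note that $W(x)=\min_cM_c(x)$ for $x>0$. The function $F(t,x):=\P(Y_1+tY_2\le x)$ is smooth, with $\partial_xF>0$. At $t=0$,
$$\partial_xF=g,\qquad\partial_tF=-gm,\qquad\partial_t^2F=M_0'.$$
Let $x_u(t):=q_u(Y_1+tY_2)$. Differentiating $F(t,x_u(t))=u$ twice, we get, at $t=0$ and $x=x_u(0)$,
$$\dot x_u=m(x),\qquad\ddot x_u=-\frac{M_0'-2(gm)'m+g'm^2}{g}(x)=-\frac{W'(x)}{g(x)} .$$
Put $a:=x_\alpha(0)>0$, $b:=x_\beta(0)$ and $\Phi(t):=\int_\alpha^\beta x_u(t)^p\,du$. The change of variable $du=g(x)\,dx$ gives, at $t=0$,
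$$\Phi=\int_a^bx^{1-s}g\,dx,\qquad\frac{\Phi'}p=\int_a^bx^{-s}gm\,dx .$$
After an integration by parts, it also gives
$$\frac{\Phi''}p=-\int_a^bx^{-s}W'\,dx-s\int_a^bx^{-s-1}gm^2\,dx=a^{-s}W(a)-b^{-s}W(b)-s\int_a^bx^{-s-1}M_0\,dx .$$
Since $M_c=M_0-2cx\,gm+c^2x^2g$, we have
$$\min_c\int_a^bx^{-s-1}M_c\,dx=\int_a^bx^{-s-1}M_0\,dx-\frac{(\Phi'/p)^2}\Phi .$$
As $R$ is a constant multiple of $\Phi^{1/p}$, we obtain
$$\Phi\,\frac{R''}R=\frac{\Phi''}p+s\,\frac{(\Phi'/p)^2}\Phi=a^{-s}W(a)-b^{-s}W(b)-s\min_c\int_a^bx^{-s-1}M_c\,dx .$$
Proposition \ref{prop:section} provides a slope $c$ such that
$$s\int_a^bx^{-s-1}M_c\,dx+b^{-s}M_c(b)=a^{-s}\,\E M_c(\xi)\le a^{-s}W(a).$$
Since $W(b)\le M_c(b)$, it follows that $R''(0)\ge0$.

\textbf{Step 2: approximation.} Changing $V$ on a null set, we may assume that it is lower semicontinuous. Being even and convex, it satisfies $V\ge V(0)>0$. Write $V=\sup_{i\ge1}\Lambda_i$ with $\Lambda_i$ affine and $\Lambda_1=V(0)$. For $\rho>0$, let
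$$V_j(z):=\frac1j\ln\sum_{i=1}^j\big(e^{j\Lambda_i(z)}+e^{j\Lambda_i(-z)}\big)+e^{j(|z|^2-\rho^2)} .$$
The functions $V_j^{-3}$ are regular. They are bounded by $V(0)^{-3}$ everywhere and by $e^{-3(|z|^2-\rho^2)}$ for $|z|>\rho$. They converge a.e., hence in $L^1$, to $V^{-3}\mathbf 1_{|z|<\rho}$. Letting $\rho\to\infty$ and normalizing, we see that the law of $(Z,Z')$ is a limit in total variation of laws with regular densities. The quantile functions of $Z$, $Z'$ and $Z+Z'$ are continuous and positive on $(\frac12,1)$, so the approximating quantile functions converge to them uniformly on $[\alpha,\beta]$. The inequality of Step 1 passes to the limit.

\textbf{Step 3: the remaining parameters.} Letting $p\to0$ gives the order $0$. Letting $\alpha\downarrow\frac12$ or $\beta\uparrow1$ gives the extreme levels for $p<1$, by monotone convergence and the tail bound above. Letting $\beta\downarrow\alpha$ gives $q_u(Z+Z')\le q_u(Z)+q_u(Z')$ for all $u\in(\frac12,1)$. The orders $p\ge1$ then follow from Minkowski's inequality.
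\end{proof}

\subsection{Proof of Corollary \ref{cor:coh}: coherence}

The median of $c+\langle\theta,X\rangle$ is $c+\langle\theta,m\rangle$, so it is linear on $\mathcal L(X)$. Finiteness and axioms i)--iii) thus follow from Theorem \ref{thm:main}. We always have $\mathcal R(Z)\le\operatorname{ess\,sup}Z$. If $Z\le Z'$, this gives $\mathcal R(Z)\le\mathcal R(Z')+\mathcal R(Z-Z')\le\mathcal R(Z')$. Finally, convergence in probability induces the usual topology on the finite-dimensional space $\mathcal L(X)$. The finite convex function $\mathcal R$ is continuous for this topology, which proves v). \qed

\subsection{Proof of Theorem \ref{thm:sharp}: sharpness}\label{sec:sharp}

\begin{proof}
For positively homogeneous functions, subadditivity is the same as convexity.

\textbf{Step 1: the value $\kappa=-1/p$ for $0<p<1$.} For $\varepsilon\in(0,1)$, let $\|z\|_\varepsilon:=(z_1^2+z_2^2/\varepsilon^2)^{1/2}\ge|z|$. For $L>1$, let $X_L$ have a density proportional to $V_L^{-2-p}$, where
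$$V_L(z):=\max\big(1,|z|,\|z\|_\varepsilon-L\big)\ \text{ if }|z|\le L^{1+1/\varepsilon},\qquad V_L(z):=+\infty\ \text{ otherwise}.$$
This vector is bounded, symmetric and $(-1/p)$-concave. As $L\to\infty$, $V_L^{-2-p}$ tends to $\max(1,|z|)^{-2-p}$ in $L^1$. So the normalizing constants converge and $q_\alpha(\langle\theta,X_L\rangle)$ stays bounded. Hence
$$(1-\alpha)\,Q_{p,\alpha}(\langle\theta,X_L\rangle)^p=\E\langle\theta,X_L\rangle_+^p+O(1).$$
Write $z=L^tu$ with $|u|=1$. The ratio $V_L(z)/|z|$ is at least $1$. It tends to $1$ for $0<t<1$, and to $\|u\|_\varepsilon$ for $1<t<1+1/\varepsilon$. By dominated convergence,
$$\frac1{\ln L}\int\langle\theta,z\rangle_+^p\,V_L(z)^{-2-p}\,dz\longrightarrow\int_{S^1}\langle\theta,u\rangle_+^p\Big(1+\frac1\varepsilon\|u\|_\varepsilon^{-2-p}\Big)du .$$
Polar coordinates and a linear change of variable give, for $0<\varepsilon\le1$,
$$\int_{S^1}\langle\theta,u\rangle_+^p\|u\|_\varepsilon^{-2-p}\,du=(2+p)\int_{\|z\|_\varepsilon\le1}\langle\theta,z\rangle_+^p\,dz=C_p\,\varepsilon\,(\theta_1^2+\varepsilon^2\theta_2^2)^{p/2}.$$
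Suppose that subadditivity holds for all $L$ and $\varepsilon$. Then $\big(|\theta|^p+(\theta_1^2+\varepsilon^2\theta_2^2)^{p/2}\big)^{1/p}$ is convex, and so is its limit $(|\theta|^p+|\theta_1|^p)^{1/p}$ as $\varepsilon\to0$. This is impossible, since the last function is not Lipschitz near $(0,1)$.

Every $\kappa<-1$ is of the form $-1/p$ with $0<p<1$. Together with Theorem \ref{thm:main}, this proves the final equivalence.

\textbf{Step 2: an arbitrary order $p<1$.} Let $U$ be uniform on $[-1,1]$. For $r\ge0$, let $Y_r$ be independent of $U$, with density proportional to $(1+|y|)^{-2-r}$. For $t>0$ and $x\ge0$, a direct integration gives
$$S_t(x):=\P(U+tY_0>x)=\frac{(1-x)_+}2+\frac t4\ln\frac{1+x+t}{|1-x|+t}.$$
By the implicit function theorem, $a_t:=q_\alpha(U+tY_0)$ is smooth up to $t=0$, with $a_0=2\alpha-1\in(0,1)$. Let $R(t):=Q_{p,\alpha}(U+tY_0)$ and let $\phi$ be a primitive of $x^{p-1}$. Then
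$$\phi(R(t))=\phi(a_t)+\frac1{1-\alpha}\int_{a_t}^\infty x^{p-1}S_t(x)\,dx .$$
Split the logarithm in $S_t$ as $\ln\frac{1+x}{|1-x|}+\ln\big(1+\frac t{1+x}\big)-\ln\big(1+\frac t{|1-x|}\big)$, and set
$$J(t):=\int_{a_t}^\infty x^{p-1}\ln\Big(1+\frac t{|1-x|}\Big)dx .$$
As $t\downarrow0$, $J(t)\to0$ by dominated convergence, and $J(t)/t\to\infty$ by Fatou's lemma. The middle term of the splitting contributes $O(t^2)$ to $\phi(R(t))$, because $p<1$. Thus, for some constants $c_1\in\R$ and $c_2>0$,
$$R(t)=R(0)+c_1t-c_2\,tJ(t)+O(t^2).$$
So $R$ has right derivative $c_1$ at $0$, and $R(t)<R(0)+c_1t$ for small $t>0$. Hence $R$ is not convex. Both $U$ and $Y_0$ are $(-1)$-concave, so this is Counter-example 4.

As $r\downarrow0$, the quantiles of $U+tY_r$ converge to those of $U+tY_0$. For $u\ge\alpha$ they are bounded away from $0$ and bounded above by $1+t/(1-u)$. So $Q_{p,\alpha}(U+tY_r)\to R(t)$ for every $t\ge0$, and convexity fails for some $r>0$. By \eqref{eq:borell}, the vector $(U,Y_r)$ is $(-1/r)$-concave.
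\end{proof}

\subsection{Proof of Proposition \ref{prop:stat}: estimation}

Fix $\theta\ne0$. Let $q_u$ and $q'_u$ be the quantiles of $\langle\theta,\cdot\rangle$ under $\mu$ and $\mu'$. Let $\alpha_0:=\frac12(\alpha+\frac12)$ and assume that $\varepsilon\le\min(\alpha-\alpha_0,1-\alpha)$. The two distribution functions differ by at most $\varepsilon$. So $q'_u\ge q_{u-\varepsilon}>0$ for $u\ge\alpha$, and $q'_u\le q_{u+\varepsilon}$ for $u<1-\varepsilon$. Since $p<0$,
$$\int_{\alpha+\varepsilon}^1q_u^p\,du\le\int_\alpha^1(q'_u)^p\,du\le\int_{\alpha-\varepsilon}^1q_u^p\,du .$$
The middle integral thus differs from $I:=\int_\alpha^1q_u^p\,du$ by at most $\varepsilon q_{\alpha_0}^p$. By Lemma \ref{lem:tail},
$$I\ge q_{\alpha_0}^p\int_\alpha^1\big(\psi(u)/\psi(\alpha_0)\big)^p\,du=:c(p,\alpha)\,q_{\alpha_0}^p .$$
The relative error on $I$ is therefore at most $\varepsilon/c(p,\alpha)$. Taking the power $1/p$ gives \eqref{eq:stat} when $\varepsilon\le c(p,\alpha)/2$.

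Half-spaces form a class of Vapnik--Chervonenkis dimension $d+1$. The empirical law $\mu_n$ of the unmodified sample thus satisfies $d_H(\mu_n,\mu)\le C_0\sqrt{(d+t)/n}$ with probability at least $1-e^{-t}$ (see \cite[Chapters 6 and 13]{BLM}). Modifying $\delta n$ points changes this distance by at most $\delta$. \qed

\section{Conclusion}

A Bregman superquantile of order $p<1$ is not coherent on all random variables. Once centered at the median, it is coherent on the portfolios of every symmetric $(-1)$-concave model, and the exponent $-1$ is optimal for the family of all orders. On these models, which may have infinite mean, the harmonic superquantile has the properties sought in \cite{LGGI}: it uses the whole tail, it is finite, coherent and robust, and it is estimated at the rate $\sqrt{d/n}$.

Two questions are left open. For a single order $p<1$, Theorem \ref{thm:sharp} shows that there is a finite critical value of $\kappa$, lying in $[-1/p,-1]$ when $p>0$, but we have not computed it. We have also not treated skewed models, where one would need to choose a center and probably to restrict the level $\alpha$.

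\end{document}
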